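# Only the Hellinger Distance Is Cheap in the Quantum Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Barooti, Głuch and Urbanke showed that an adversary holding quantum samples $\sum_x\sqrt{D(x)}|x\rangle$ can certify that test inputs are close to a generative model in the Hellinger distance, using a number of samples that does not depend on the input length $n$. We ask whether this distance is a choice or a necessity, and what any other distance costs.

Our first result is a dichotomy for bounded $f$-divergences and i.i.d. adversaries. Either the divergence is within constant factors of the squared Hellinger distance, or certifying it up to a constant factor takes $\Theta(2^n/n^3)$ quantum samples. We also locate the soundness threshold at which the cost jumps from $O(1)$ to $\Theta(2^n/n^3)$. Our second result is that the i.i.d. assumption matters: against entangled adversaries, total variation costs $\Theta(2^n)$, as much as learning the distribution.

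The dichotomy rests on a result that involves no adversary. On a domain of size $N$, estimating entropy or distance to uniformity takes $\Theta(N/\log^3N)$ quantum samples, compared with $\Theta(N/\log N)$ classical ones.

## 1 Introduction

One way to defend a classifier is to make whoever supplies its inputs prove that they are correctly distributed. Barooti et al. [2021, 2023] showed that this is possible when nature produces quantum samples, in the spirit of Bshouty and Jackson [1995]. The learner knows a generative model $Q$ that is close to the true distribution $D$. An honest supplier delivers samples of $D$, while a dishonest one is confined to a small Hellinger ball around $Q$.

The Hellinger distance is not the one a learner would pick. If a classifier errs on a set of mass $r$, a shift of size $\eta$ in total variation raises its risk by at most $\eta$. A Hellinger ball that contains all such shifts also contains distributions that raise the risk by about $\sqrt{r\eta}$. Barooti et al. [2021] suggest other metrics as a direction for future work. We study the converse question, whether the model forces this metric, and we determine the price of leaving it.

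The answer depends on how well quantum samples estimate other distances. For classical samples this is well understood. On a domain of size $N$, entropy and distance to uniformity take $\Theta(N/\log N)$ samples at small constant accuracy [Valiant and Valiant, 2011a]. The latter takes $\Theta(N/(\epsilon^2\log N))$ samples at the accuracies $\epsilon$ considered here [Valiant and Valiant, 2011b; Jiao et al., 2018].

Polynomial quantum speedups are known when the algorithm can query a sampling circuit and its inverse [Bravyi et al., 2011; Gilyén and Li, 2020]. Copies of a state are a weaker resource. They save only constant factors in distribution-free PAC learning [Arunachalam and de Wolf, 2018], and at most a logarithm in coupon collecting [Arunachalam et al., 2020]. For entropy and distance to uniformity, the best upper bound we know of is obtained by measuring every copy. The lower bounds we know of come from subset states [Aaronson et al., 2020; Jeronimo et al., 2024] and are polynomially smaller. We close this gap at $\Theta(N/\log^3N)$. For distance to uniformity we also obtain the dependence on the accuracy, $\Theta(N/(\epsilon^4\log^3N))$, down to $\epsilon\approx1/\log N$, where it meets the classical bound.

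We use several ideas from earlier work. Polynomial approximation and moment matching are the standard tools for nonsmooth functionals [Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016]. The closest statistical precedent is Carpentier et al. [2021], who use one-sided Chebyshev test functions to estimate the smallest coordinate of a Gaussian mean at a $\log^{-3/2}$ rate. The same endpoint effect is behind our third power. Our entangled attack uses steering [Hughston et al., 1993], as do the attacks on quantum bit commitment [Mayers, 1997; Lo and Chau, 1997].

## 2 Preliminaries

Throughout, $N=2^n$ and $U$ is uniform on $\{0,1\}^n$. A *quantum sample* of $D$ is $|\psi_D\rangle=\sum_x\sqrt{D(x)}|x\rangle$. We write $\triangle$ for total variation distance and $d_H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. These satisfy
$$d_H^2\le\triangle\le\sqrt{d_H^2(2-d_H^2)}.\tag{1}$$
A standard complex Gaussian $\zeta$ has density $e^{-|\zeta|^2}/\pi$.

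Let $f:[0,\infty)\to\mathbb R$ be continuous, convex and not affine, with $f(1)=0$ and $f_\infty:=\lim_{r\to\infty}f(r)/r<\infty$. The associated *bounded divergence* is
$$d_f(P,Q)=\sum_{Q(x)>0}Q(x)f\!\left(\frac{P(x)}{Q(x)}\right)+f_\infty\sum_{Q(x)=0}P(x).$$
Examples are $\triangle$, $d_H^2$, the Jensen–Shannon divergence and the hockey-stick divergences. Each $d_f$ is nonnegative, not identically zero and jointly convex, and it satisfies data processing.

To *dilute* a pair $(P,Q)$ by $\alpha\in(0,1]$, multiply both distributions by $\alpha$ and put the remaining mass on one new common point. This multiplies every $d_f$ by $\alpha$.

**Fact 1.** *For every bounded $d_f$ and $\epsilon>0$ there are a constant $a$ and a Lipschitz function $\Gamma:[0,\infty)^2\to\mathbb R$, nondecreasing in its first argument, such that for all $P,Q$ on any finite set*
$$\Big|d_f(P,Q)-a+\sum_x\Gamma(P(x),Q(x))\Big|\le\epsilon.$$
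*In particular, $d_f$ is uniformly continuous in total variation, with a modulus that does not depend on the domain.*

*Proof.* The function $g(r)=f(0)+f_\infty r-f(r)$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(r)/r\to0$. With $a=f(0)+f_\infty$ we have $d_f=a-\sum_{Q>0}Q\,g(P/Q)$.

Put $g_R(r)=\min\{g(r),Rr,g(R)\}$. For large $R$ we have $0\le g-g_R\le\epsilon(1+r)/2$. Take $\Gamma(p,q)=q\,g_R(p/q)$ and $\Gamma(p,0)=0$. Its two partial derivatives lie in $[0,R]$ and $[0,g(R)]$. ∎

We also need the standard correspondence between copies and coherent states. A *mode* is a copy of $\ell^2(\mathbb N)$, and $|\mathrm{coh}(\alpha)\rangle=e^{-|\alpha|^2/2}\sum_j\alpha^j|j\rangle/\sqrt{j!}$. Identify $N$ modes with $\bigoplus_j\mathrm{Sym}^j(\mathbb C^N)$ through occupation numbers. For a unit vector $\psi$, the multinomial theorem gives
$$\bigotimes_x|\mathrm{coh}(\sqrt\lambda\,\psi_x)\rangle=\bigoplus_j\sqrt{e^{-\lambda}\lambda^j/j!}\;|\psi\rangle^{\otimes j}.\tag{2}$$

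**Fact 2.** *Measuring $j$ in (2) produces $\mathrm{Poisson}(\lambda)$ copies of $\psi$. Conversely, $\mathrm{Poisson}(\lambda)$ copies form the state (2) for $e^{i\theta}\psi$, averaged over a uniform angle $\theta$. Heterodyne measurement of this state returns $\sqrt\lambda e^{i\theta}\psi+\zeta$, where $\zeta$ has independent standard complex Gaussian entries.*

To *run a $k$-copy procedure on $N$ modes*, we measure $j$ and give the procedure $k$ of the resulting registers. If $j<k$, we give it a fixed state instead.

## 3 Overview

The question we study is the following.

> *Which distances between test inputs and a generative model can be certified with quantum samples, and at what cost?*

**Model.** The verifier $\mathbf V$ knows $Q$ and has no access to $D$. The honest prover $\mathbf P$ holds $k$ copies of $|\psi_D\rangle$. The parties may exchange any number of quantum messages, and neither is computationally bounded. At the end, $\mathbf V$ outputs a string or rejects by outputting $\bot$. For any prover, $D^A$ denotes the law of the output conditioned on acceptance.

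**Definition 1.** A protocol *$(\eta,s,\delta)$-certifies* a divergence $d$ against a class of provers if it has two properties.

- (Completeness) If $d(D,Q)\le\eta$, the law of the output with the honest prover, including $\bot$, is within $\delta$ of $D$ in total variation.
- (Soundness) Every prover in the class that is accepted with probability at least $2/3$ has $d(D^A,Q)\le s$.

Barooti et al. [2021] require the accepted honest output to be distributed exactly as $D$. Our lower bounds need only the weaker condition above, and our i.i.d. protocols meet the stronger one.

We consider three increasingly large classes of provers. A *substituting* prover follows the honest strategy on quantum samples of some other distribution. An *i.i.d.* prover follows it on $\rho^{\otimes k}$, for any $n$-qubit mixed state $\rho$. An *arbitrary* prover is unrestricted.

**The threshold.** Any divergence can be certified to some extent by converting it to the Hellinger distance and back. With suprema over all pairs of distributions on finite sets, put
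$$H_f(\eta)=\sup\{d_H^2:d_f\le\eta\},\qquad S_f(h)=\sup\{d_f:d_H^2\le h\},\qquad s_f(\eta)=S_f(H_f(\eta)).$$
For total variation and $\eta<1$, (1) gives $s_f(\eta)=\sqrt{\eta(2-\eta)}$. Indeed, its first inequality is tight for diluted disjoint pairs, and its second is tight for the pairs $(p,1-p),(1-p,p)$.

**Theorem 1 (Informal).** *Fix $0<\eta<s$ and a small completeness error. Against i.i.d. provers, certifying a bounded divergence takes $O(1)$ quantum samples if $s>s_f(\eta)$, and $\Theta(N/n^3)$ for the worst $Q$ if $s<s_f(\eta)$. Against arbitrary provers, certifying total variation with $s<\sqrt\eta$ takes $\Theta(N)$.*

We will see that $s_f(\eta)=O(\eta)$ only when $d_f$ is equivalent to $d_H^2$. In short:

> **With $o(2^n/n^3)$ quantum samples, a bounded divergence can be certified only as well as the Hellinger distance controls it.**

**Where the cube comes from.** By Fact 2, $k$ copies reveal each amplitude $\sqrt{kD(x)}$ with Gaussian noise of constant variance. Averaging over $N$ coordinates lets us estimate polynomials of degree about $n$ on an interval $[0,\sqrt n]$. Amplitudes are nonnegative, so the small ones lie near an endpoint, where such polynomials resolve distances of order $\sqrt n/n^2$. Solving $\sqrt{k/N}=n^{-3/2}$ gives $k=N/n^3$.

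For the lower bound, consider the histogram of the amplitudes. Its moments of orders $0$ and $2$ are fixed by normalization, and its first moment records the Hellinger distance to $U$. We show that once these three moments agree, about $n$ further moments can be matched by moving an arbitrarily small amount of mass.

**Entangled provers.** A complete protocol must faithfully pass $Q$ with a random $\eta$-fraction of the points deleted. The adversary performs the deletion in superposition, keeping one flag qubit per point. With $o(N)$ samples each flag is almost unentangled, yet the flag of the output must read "not deleted". Measuring all flags in a rotated basis turns this difference into a bias of $\sqrt\eta$.

**Discussion.** All our bounds count samples. We make no claim about running time, and the cheating provers need not be efficient. In Section 5, constants may depend on $f,\eta,s,\delta$, and $n$ is assumed to be large.

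## 4 Estimation from Quantum Samples

We begin without an adversary. Call $\phi:[0,\infty)\to\mathbb R$ *admissible* if it is locally Lipschitz and $|\phi'(t)|\le(1+t)^{5/4}$ almost everywhere. We study the functionals
$$\Phi(D)=\frac1N\sum_x\phi_x\big(\sqrt{ND(x)}\big).\tag{3}$$
The choice $\phi_x(t)=\min\{t^2,NQ(x)\}$ gives $1-\triangle(D,Q)$. The choice $\phi_x(t)=t^2\ln t^2$ gives $\ln N$ minus the entropy of $D$. Both are admissible after division by an absolute constant. Below, $C$ denotes absolute constants.

### 4.1 The Estimator

We first remove the unknown phase in Fact 2.

**Lemma 1.** *Let $0<\sigma\le n^{3/2}$. There is a measurement on $\lceil4N/\sigma^2\rceil$ copies of a pure state $\psi$ whose output, up to $o(1)$ in total variation, is*
$$Z_x=t_x+\sigma\zeta_x,\qquad t_x=\sqrt N\,\mathrm{Re}(e^{i\tau}\psi_x).$$
*Here the $\zeta_x$ are independent standard complex Gaussians, and $\tau$ is a random angle independent of them. If $\psi$ is a quantum sample, then $|\tau|\le N^{-1/5}$ with probability $1-o(1)$.*

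*Proof.* Apply Fact 2 with $\lambda=2N/\sigma^2$. There are enough copies with probability $1-o(1)$. Add a fresh standard complex Gaussian vector to the outcome, subtract the same vector from it, and scale both results by $\sqrt{N/\lambda}$. This gives
$$X^\pm=\sqrt Ne^{i\theta}\psi+\sigma\zeta^\pm$$
with independent $\zeta^+$ and $\zeta^-$.

Among the $N$ basis vectors and $\psi_U$, choose the vector $v$ that maximizes $|\langle v,X^-\rangle|$, and put $\hat\theta=\arg\langle v,X^-\rangle$. Output $\mathrm{Re}(e^{-i\hat\theta}X_x^+)$ plus an independent imaginary Gaussian of variance $\sigma^2/2$. This has the stated form with $\tau=\theta-\hat\theta$.

Suppose that $\psi\ge0$ entrywise. Since $\|\psi\|_1\|\psi\|_\infty\ge1$, some candidate has $\sqrt N\langle v,\psi\rangle\ge N^{1/4}$. With probability $1-o(1)$, all $N+1$ noise terms $\sigma\langle v,\zeta^-\rangle$ have modulus at most $\sigma n$. The chosen $v$ then has $\sqrt N\langle v,\psi\rangle\ge N^{1/4}-2\sigma n$, so $|\tau|=O(n^{5/2}N^{-1/4})$. ∎

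Next we approximate $\phi$ by a function that can be estimated without bias. Property (ii) will later handle provers who send negative or complex amplitudes.

**Lemma 2.** *Let $\phi$ be admissible, $0<\epsilon\le1$ and $\sigma=\epsilon^2n^{3/2}$. There is an entire function $m$, real on $\mathbb R$, with the following properties.*

*(i) For $t\ge0$, $|m(t)-\phi(t)|\le C\epsilon(1+t^2)$.*

*(ii) If $\phi$ is nondecreasing, then $m(t)\le\phi(|t|)+C\epsilon(1+t^2)$ for all real $t$.*

*(iii) For all real $t$, the variable $m(t+\sigma\zeta)$ has mean $m(t)$ and variance at most $CN^{1/5}(1+|t|)^{7/2}$.*

*Proof.* Put $b=\epsilon^2n^2$ and $\omega=1/(10\epsilon)$. For real $u$, let $T(u)\ge0$ solve $T+T^2/b=u^2$. Then $T(u)\le\sqrt b\,|u|$ and
$$|T'|=\frac{2\sqrt{T(1+T/b)}}{1+2T/b}\le2\sqrt T.$$
Thus $\sqrt T$ is $1$-Lipschitz, which gives $1+T(u+v)\le(1+T(u))(1+|v|)^2$. The even function $F=\phi\circ T$ therefore satisfies
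$$|F(u+v)-F(u)|\le2(1+T(u))^{7/4}\,|v|\,(1+|v|)^4.\tag{4}$$

Let $J(z)$ be the multiple of $(\sin(z/8)/z)^8$ with integral $1$ over $\mathbb R$. It obeys $|J(z)|\le Ce^{|\mathrm{Im}\,z|}(1+|\mathrm{Re}\,z|)^{-8}$. Hence
$$G(w)=\omega\int_{\mathbb R}F(v)J(\omega(w-v))\,dv$$
is entire, even and real on $\mathbb R$. By analytic continuation, $\omega\int J(\omega(w-v))\,dv=1$ for every complex $w$.

Take a real $u$, write $d=|\mathrm{Re}\,w-u|$, and substitute $v=\mathrm{Re}\,w+y/\omega$. Then $|v-u|\le d+10\epsilon|y|$. Since $(1+|y|)^{5-8}$ is integrable, (4) gives an absolute constant $C_1$ with
$$|G(w)-F(u)|\le C_1(1+T(u))^{7/4}(d+\epsilon)(1+d)^4e^{\omega|\mathrm{Im}\,w|}.\tag{5}$$
Define
$$m(z)=G(w)-2C_1\epsilon\cos(\omega w),\qquad\text{where }w^2=z+z^2/b.$$
The right side is an even entire function of $w$ with real Taylor coefficients. So $m$ is well defined, entire and real on $\mathbb R$.

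For (i), if $t\ge0$ then $w$ is real and $T(w)=t$. Apply (5) with $u=w$.

For (ii), first let $-b\le t\le0$, so that $w=iy$ with $y$ real. With $u=0$, (5) gives $G(iy)\le\phi(0)+2C_1\epsilon\cosh(\omega y)$. Hence $m(t)\le\phi(0)$. If $t<-b$, then $m(t)=m(|t|-b)$, and we use (i) and monotonicity.

For (iii), put $z=t+\sigma\zeta$ and $p=(z+b/2)/\sqrt b$. Since $(w-p)(w+p)=-b/4$, one choice of the sign of $w$ has $|w-p|\le\sqrt b/2$. For $u=(t+b/2)/\sqrt b$ we obtain
$$|w-u|\le\epsilon\big(n/2+\sqrt n\,|\zeta|\big),\qquad T(u)\le|t|+n^2,$$
and so
$$2\omega|\mathrm{Im}\,w|\le n/10+\sqrt n\,|\zeta|/5\le0.12n+|\zeta|^2/2.$$
By (5) and $|\cos\omega w|\le e^{\omega|\mathrm{Im}\,w|}$,
$$|m(z)-F(u)|^2\le\mathrm{poly}(n,|\zeta|)\,(1+|t|)^{7/2}e^{0.12n+|\zeta|^2/2}.$$
The number $F(u)$ does not depend on $\zeta$. Taking expectations and using $0.12<(\ln2)/5$ proves the variance bound. The mean is $m(t)$ by the mean value property, because the law of $\zeta$ is rotation invariant. ∎

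**Theorem 2 (Upper Bound).** *Let every $\phi_x$ be admissible and let $1/n\le\epsilon\le1$. There is a measurement on $O(N/(\epsilon^4n^3))$ copies whose outcome $\hat\Phi$ satisfies the following with probability $1-o(1)$.*

- *On a quantum sample of $D$, $|\hat\Phi-\Phi(D)|\le\epsilon$.*
- *If every $\phi_x$ is nondecreasing, then on any pure state $\psi$ we have $\hat\Phi\le\Phi(D_\psi)+\epsilon$, where $D_\psi(x)=|\psi_x|^2$.*

*Proof.* Use Lemmas 1 and 2 with $\sigma=\epsilon^2n^{3/2}$, and output $\hat\Phi=\frac1N\sum_x\mathrm{Re}\,m_x(Z_x)$. Condition on $\tau$. Put $a_x=\sqrt N|\psi_x|$, so that $|t_x|\le a_x$ and $\sum_xa_x^2=N$. The mean of $\hat\Phi$ is $\frac1N\sum_xm_x(t_x)$. Its variance is at most
$$CN^{1/5-2}\sum_x(1+a_x)^{7/2}=O(N^{1/5-2+7/4})=O(N^{-1/20}).$$
Chebyshev's inequality and Lemma 2(ii) give the second claim with error $C\epsilon$.

For a quantum sample we have $t_x=a_x\cos\tau$. When $|\tau|\le N^{-1/5}$, these numbers are nonnegative and
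$$\frac1N\sum_x|\phi_x(t_x)-\phi_x(a_x)|\le\frac{\tau^2}N\sum_x(1+a_x)^{9/4}=O(N^{1/8-2/5}).$$
Lemma 2(i) now gives the first claim with error $C\epsilon$. Running the argument with $\epsilon/C$ finishes the proof. ∎

**Note.** The second guarantee cannot be made two-sided. If the amplitudes have independent uniform phases, then $k$ copies can be simulated from $k$ classical samples, and the classical lower bounds apply.

### 4.2 What Fewer Samples Can See

A *profile* is a finitely supported probability measure $\nu$ on $[0,\infty)$ with second moment $1$. For a finitely supported signed measure $e$, put $\|e\|_*=\sum_t(1+t)^{9/4}|e(t)|$.

**Lemma 3.** *Let $\nu_0,\nu_1$ be profiles with the same mean, and let $\gamma>0$. There is a $K$ such that for every $L\ge1$ there are profiles $\mu_0,\mu_1$ on a common set of $L+O(1)$ points in $[0,KL^2]$ whose moments agree up to order $L$ and which satisfy $\|\mu_i-\nu_i\|_*\le\gamma$.*

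*Proof.* Let both supports lie in $[0,M]$ with $M\ge2$, and let $K\ge4M$. Put $\kappa=\nu_1-\nu_0$ and $z_j=Kj^2$. The moments of $\kappa$ of orders $0,1,2$ vanish, so
$$R(z):=\sum_t\frac{\kappa(t)}{z-t}=\frac1{z^3}\sum_t\frac{t^3\kappa(t)}{z-t}.$$
In particular, $|R(z_j)|\le4M^3z_j^{-4}$.

Let $W(z)=\prod_{j=1}^L(1-z/z_j)$. The poles of $R/W$ are simple, and we let $\tilde\kappa$ assign to each pole its residue:
$$\tilde\kappa(t)=\kappa(t)/W(t)\quad(t\le M),\qquad\tilde\kappa(z_j)=R(z_j)/W'(z_j).$$
Since $R/W=O(|z|^{-L-4})$ at infinity, the residue theorem shows that the moments of $\tilde\kappa$ vanish up to order $L+2$.

On $[0,M]$ we have $1-2M/K\le W\le1$. At the other poles,
$$z_j|W'(z_j)|=\prod_{l\ne j}\Big|1-\frac{j^2}{l^2}\Big|=\frac{(L-j)!\,(L+j)!}{2\,(L!)^2}\ge\frac12,$$
so $|\tilde\kappa(z_j)|\le8M^3z_j^{-3}$. Put $e=\tilde\kappa-\kappa$. As $\sum_jj^{-3/2}$ converges, $r:=\|e\|_*=O_M(K^{-3/4})$, uniformly in $L$.

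Write $e=e_+-e_-$ with $e_\pm$ its positive and negative parts. The positive measures $\nu_0+e_-$ and $\nu_1+e_+$ differ by $\tilde\kappa$, so their moments agree up to order $L+2$. Their common mass $m_0$ and second moment $m_2$ lie in $[1,1+r]$. To both, add mass $p=(1+2r-m_2)/4$ at $2$ and mass $1+2r-m_0-p\ge0$ at $0$. Then divide by $1+2r$. The results are profiles within $O_M(r)$ of $\nu_0$ and $\nu_1$, so a large $K$ works. ∎

Now let $\mu_0,\mu_1$ be profiles on a common set of $O(n)$ points in $[0,A]$, with $A=O(n^2)$. Draw $\mathbf t=(t_x)_x$ i.i.d. from $\mu_i$, and set $D_{\mathbf t}(x)=t_x^2/\sum_yt_y^2$, with $D_{\mathbf 0}=U$.

Call $\mathbf t$ *typical* if each value $t$ occurs with frequency $\mu_i(t)\pm N^{-1/3}$. By Hoeffding's inequality this has probability $1-o(1)$. A typical $\mathbf t$ has $\frac1N\sum_xt_x^2=1\pm\mathrm{poly}(n)N^{-1/3}$. Hence, if all $\phi_x$ equal one admissible $\phi$, then
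$$\Phi(D_{\mathbf t})=\int\phi\,d\mu_i\pm O(N^{-1/4}).\tag{6}$$

**Lemma 4.** *Suppose that the moments of these profiles agree up to order $2n$. Let $k\le nN/(256A^2)$, and put*
$$\beta=\frac{\sqrt{2n}}{16A},\qquad\rho_i=\sum_t\mu_i(t)\,|\mathrm{coh}(\beta t)\rangle\langle\mathrm{coh}(\beta t)|.$$

*(i) We have $\|\rho_0-\rho_1\|_1\le N^{-4}$.*

*(ii) For typical $\mathbf t$, a $k$-copy procedure has the same output law, up to $o(1)$, on the modes $\bigotimes_x|\mathrm{coh}(\beta t_x)\rangle$ and on $|\psi_{D_{\mathbf t}}\rangle^{\otimes k}$.*

*(iii) Given $k$ quantum samples of $D_{\mathbf t}$, every procedure distinguishes $i=0$ from $i=1$ with advantage $o(1)$.*

*Proof.* The operator-valued entire function
$$\Xi(z)=e^{-z^2}\sum_{j,l}\frac{z^{j+l}}{\sqrt{j!\,l!}}|j\rangle\langle l|$$
equals $|\mathrm{coh}(z)\rangle\langle\mathrm{coh}(z)|$ for real $z$. It has rank one, and $\|\Xi(z)\|_1\le e^{2|z|^2}$.

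Put $L=2n$ and $r=\sqrt L/2$. By Cauchy's estimate, the $j$-th Taylor coefficient of $\Xi$ has trace norm at most $e^{L/2}r^{-j}$. The terms with $j\le L$ cancel in $\rho_0-\rho_1$, and $0\le\beta t\le r/8$. Therefore
$$\|\rho_0-\rho_1\|_1\le e^{L/2}\sum_{j>L}8^{-j}\le4^{-L}=N^{-4}.$$

For (ii), Fact 2 supplies a Poisson number of copies of $|\psi_{D_{\mathbf t}}\rangle$. Its mean is $(1+o(1))\beta^2N$, where $\beta^2N\ge2k$ and $\beta^2N\to\infty$.

For (iii), the modes averaged over $\mathbf t$ are in the state $\rho_i^{\otimes N}$. These two states are within $N^{-3}$ by (i), and (ii) applies. ∎

**Theorem 3 (Lower Bound).** *The following holds for estimators that succeed with probability $2/3$.*

*(a) Let all $\phi_x$ equal an admissible $\phi$ that is not a polynomial of degree at most $2$. Estimating $\Phi$ within some constant $\epsilon_\phi>0$ requires $\Omega_\phi(N/n^3)$ quantum samples.*

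*(b) There is an $\epsilon_0>0$ such that, for $1/n\le\epsilon\le\epsilon_0$, estimating $\triangle(D,U)$ within $\epsilon$ requires $\Omega(N/(\epsilon^4n^3))$ quantum samples.*

Both parts match Theorem 2, and part (a) covers entropy. In the case it excludes, $\Phi$ is an affine function of $d_H^2(D,U)$. Projecting onto $|\psi_U\rangle$ then gives constant accuracy from $O(1)$ samples.

*Proof.* (a) Some third divided difference of $\phi$ is nonzero. It is given by a signed measure on four points that annihilates $1,t,t^2$. Scale its positive and negative parts so that their common mass and second moment are at most $1/2$. Complete them to profiles by adding the same atoms at $0$ and $2$.

These profiles have equal means and different integrals of $\phi$. For small $\gamma$, Lemma 3 with $L=2n$ preserves a constant gap between the integrals. Now use (6) and Lemma 4(iii) with $A=4Kn^2$.

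(b) Let $\nu_0$ have masses $9/25$ and $16/25$ at $0$ and $5/4$. Let $\nu_1$ be uniform on $\{1/5,7/5\}$. Both are profiles with mean $4/5$, and their integrals of $\sqrt t$ differ by more than $0.09$.

Apply Lemma 3 with $\gamma=1/100$ and $L=2n$. Let $y_i=\pm\sqrt t$, with $t\sim\mu_i$ and a uniform sign. The moments of $y_0$ and $y_1$ agree up to order $4n$. Moreover,
$$\mathbb Ey_i^4=1,\qquad|y_i|=O(n),\qquad\mathbb E|y_1|-\mathbb E|y_0|\ge1/20.$$
Put $\alpha=30\epsilon$ and $c^2=\mathbb E(1+\alpha y_i)^4=1+O(\alpha^2)$. Let $\mu_i'$ be the law of $(1+\alpha y_i)^2/c$. These are profiles on $[0,A]$ with $A=O(\epsilon^2n^2)$, and their moments agree up to order $2n$. Finally,
$$\tfrac12\int|t^2-1|\,d\mu_i'=2\alpha\,\mathbb E|y_i|+O(\alpha^2).$$
For small $\epsilon_0$, the two values differ by at least $2.5\epsilon$. Apply (6) with $\phi(t)=|t^2-1|/2$, and then Lemma 4(iii). ∎

## 5 Certification Protocols

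We now bring back the adversary. Indistinguishability alone does not give a lower bound here, because we must also show that the verifier's output follows the cheating distribution. Both of our attacks establish this on average over a random labelling of the domain. The next lemma shows that this is enough. We use the convention $\ell(\bot)=\bot$.

**Lemma 5.** *Let $d$ be jointly convex and satisfy data processing. Let $(\ell,\mathbf P^*)$ be a random pair, consisting of a labelling $\ell:\{0,1\}^n\to\Lambda$ and a prover against which soundness holds with parameter $s$. Let $p,q$ be distributions on $\Lambda$ and let $\epsilon<1/3$. Suppose that, after averaging over the pair,*

- *the law of the label of the output is within $\epsilon$ of $p$, and*
- *the law of $\ell(x)$ for $x\sim Q$ is within $\epsilon$ of $q$.*

*Then $d(p',q')\le s$ for some distributions $p',q'$ within $5\epsilon$ of $p,q$.*

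*Proof.* The average rejection probability is at most $\epsilon$. So the event that $\mathbf P^*$ has acceptance probability at least $2/3$ has probability at least $1-3\epsilon$. Let $p'$ and $q'$ be the averages of $\ell(D^A)$ and $\ell(Q)$ conditioned on this event. Soundness, data processing and convexity give $d(p',q')\le s$.

Conditioning on the event moves each averaged law by at most $3\epsilon$. Conditioning each remaining prover on acceptance moves the first law by at most another $\epsilon$. ∎

### 5.1 I.i.d. Provers

**Theorem 4 (Protocol).** *For every bounded $d_f$, all $0<\eta<s$ and every $Q$, there is a protocol in which $\mathbf P$ forwards $O(N/n^3)$ quantum samples and the following holds.*

- *(Completeness) If $d_f(D,Q)\le\eta$, then $\mathbf V$ accepts with probability $1-o(1)$, and $D^A=D$.*
- *(Soundness) Every i.i.d. prover accepted with probability at least $2/3$ has $d_f(D^A,Q)\le s$.*

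*Proof.* Put $\epsilon=\min\{1,(s-\eta)/5\}$ and take $a,\Gamma$ from Fact 1. The functions $\phi_x(t)=N\,\Gamma(t^2/N,Q(x))$ are nondecreasing, and they are admissible after division by a constant. Theorem 2 therefore gives an estimate $\hat d=a-\hat\Phi$ from $k_0=\Theta(N/n^3)$ copies. With probability $1-o(1)$, it satisfies $\hat d\le d_f(D,Q)+2\epsilon$ on quantum samples, and $\hat d\ge d_f(D_\psi,Q)-2\epsilon$ on any pure state.

The verifier performs three steps on disjoint sets of registers.

1. Run $4k_0$ swap tests, and reject if any of them fails.
2. Compute $\hat d$, and reject if $\hat d>\eta+2\epsilon$.
3. Measure one more register in the computational basis, and output the result.

**Completeness.** Identical pure states always pass the swap test. Step 2 passes with probability $1-o(1)$. The last register is independent of both steps.

**Soundness.** Suppose the prover sends copies of $\rho$, so that $D^A$ is the diagonal of $\rho$. Let $1-\kappa$ be the largest eigenvalue of $\rho$, with eigenvector $\psi$. A swap test passes with probability $(1+\mathrm{Tr}\rho^2)/2\le1-\kappa/2$. Acceptance with probability $2/3$ thus forces $\kappa\le1/(4k_0)$, and so
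$$\rho^{\otimes k_0}\succeq\tfrac34|\psi\rangle\langle\psi|^{\otimes k_0}.$$
If $d_f(D_\psi,Q)>\eta+4\epsilon$, step 2 would reject with probability at least $3/4-o(1)$. Hence $d_f(D_\psi,Q)\le\eta+4\epsilon$. Since $\triangle(D^A,D_\psi)\le\kappa=o(1)$, uniform continuity finishes the proof. ∎

Next we show when this cost is necessary. Part (a) below is essentially the overlap test of Barooti et al. [2021], and we include it to locate the threshold.

**Theorem 5 (Threshold).** *Let $d_f$ be bounded and $0<\eta<s$.*

*(a) If $s>s_f(\eta)$, then for every $Q$ and $\delta>0$, $O(1)$ quantum samples suffice to $(\eta,s,\delta)$-certify $d_f$ against i.i.d. provers.*

*(b) If $s<s_f(\eta)$, there is a $\delta>0$ such that $(\eta,s,\delta)$-certifying $d_f$ for $Q=U$ requires $\Omega(N/n^3)$ quantum samples, even against substituting provers.*

*Proof.* (a) The function $S_f$ is nondecreasing, and dilution shows that $S_f(h)/h$ is nonincreasing. So $S_f$ is continuous for $h>0$. Dilution also gives $H_f(\eta)>0$. Choose $h>H_f(\eta)$ with $S_f(h)\le s$. If $h\ge1$, no test is needed.

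Otherwise, $|\rho_{xy}|\le\sqrt{\rho_{xx}\rho_{yy}}$ gives
$$\langle\psi_Q|\rho|\psi_Q\rangle\le\big(1-d_H^2(\mathrm{diag}\,\rho,Q)\big)^2,$$
with equality for quantum samples. A constant number of projections onto $|\psi_Q\rangle$ distinguishes values at least $(1-H_f(\eta))^2$ from values at most $(1-h)^2$. The verifier runs this test and measures one further register to obtain the output.

(b) We choose two profiles, and then follow the label of the output.

**The profiles.** By the definition of $s_f$ and a slight dilution, there is a pair with $d_f>s$ and $d_H^2<H_f(\eta)$. In the same way, there is a second pair with $d_f<\eta$ and a strictly larger Hellinger distance. These inequalities are strict, so we may assume that the reference distribution in each pair has full support. Dilute the second pair until the two Hellinger distances agree.

To a pair $(P,Q')$ associate the law $\nu$ of $\sqrt{P(x)/Q'(x)}$ for $x\sim Q'$. This is a profile with mean $1-d_H^2(P,Q')$. The divergence of the pair is
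$$d_f[\nu]:=\int f(t^2)\,d\nu=d_f(t^2\nu,\nu),$$
where $t^2\nu$ gives mass $t^2\nu(t)$ to $t$. We thus have profiles of equal mean with $d_f[\nu_0]<\eta$ and $d_f[\nu_1]>s$.

Apply Lemma 3 with $L=2n$ and a small constant $\gamma$. Then replace $\mu_0$ by $(1-\gamma)\mu_0+\gamma\mu_1$, which keeps the moments matched. Since $|f(t^2)|=O(1+t^2)$, there is a constant $\xi>0$ with
$$d_f[\mu_0]\le\eta-\xi,\qquad d_f[\mu_1]\ge s+\xi,\qquad\mu_1\le\mu_0/\gamma.\tag{7}$$

For typical $\mathbf t$, the labelling $x\mapsto t_x$ sends $(D_{\mathbf t},U)$ to a pair within $o(1)$ of $(t^2\mu_i,\mu_i)$. It preserves $d_f$, because the likelihood ratio depends only on the label. By Fact 1, $d_f(D_{\mathbf t},U)=d_f[\mu_i]+o(1)$.

**The output.** Suppose that a protocol uses $k\le nN/(256A^2)$ samples, where $A=4Kn^2$. Running the honest prover and the verifier on $N$ modes defines a measurement with operators $M_x$ and $M_\bot$. In the notation of Lemma 4, put
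$$g_i(t)=\sum_x\mathrm{Tr}\Big[M_x\big(\Xi(\beta t)_x\otimes\rho_i^{\otimes(N-1)}\big)\Big],$$
where the first factor occupies mode $x$. Lemma 4(i) gives $|g_0(t)-g_1(t)|\le N^{-2}$.

When $\mathbf t$ is drawn from $\mu_i$ and the protocol is run on the corresponding modes, the output has label $t$ with probability $\mu_i(t)g_i(t)$. For $i=0$, a typical $D_{\mathbf t}$ lies in the completeness ball. By Lemma 4(ii),
$$\sum_t\mu_0(t)\,|g_0(t)-t^2|\le2\delta+o(1).$$
The last inequality in (7) now gives
$$\sum_t\mu_1(t)\,|g_1(t)-t^2|\le2\delta/\gamma+o(1).$$

Draw $\mathbf t$ from $\mu_1$, and pair the labelling $x\mapsto t_x$ with the prover that substitutes $D_{\mathbf t}$. By Lemma 4(ii), this random pair satisfies Lemma 5 with $p=t^2\mu_1$, $q=\mu_1$ and error $2\delta/\gamma+o(1)$. For a sufficiently small constant $\delta$, uniform continuity gives $d_f[\mu_1]<s+\xi$. This contradicts (7). ∎

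Say that $d_f$ has *constant-factor certification* with a given number of samples if, for some $C>1$, it can be $(\eta,C\eta,\delta)$-certified against i.i.d. provers for all small $\eta$, all $\delta>0$ and all $Q$.

**Corollary 1 (Uniqueness).** *If $c_1d_H^2\le d_f\le c_2d_H^2$ for some positive constants, then $d_f$ has constant-factor certification with $O(1)$ quantum samples. Every other bounded divergence has it with $O(N/n^3)$ quantum samples, and does not have it with $o(N/n^3)$.*

*Proof.* In the first case $s_f(\eta)\le c_2\eta/c_1$, and Theorem 5(a) applies.

In the second case, the ratio $d_f/d_H^2$ is positive somewhere, and it is either unbounded or has infimum $0$. So for every $C$ there are two pairs whose ratios differ by a factor larger than $C$. Dilute one of them until their Hellinger distances agree. Their divergences then satisfy $d_0<\eta_0<d_1/C$ for some $\eta_0>0$. Diluting both by $\eta/\eta_0$ shows that $s_f(\eta)>C\eta$ for all $\eta\le\eta_0$. Apply Theorems 4 and 5(b). ∎

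### 5.2 Non i.i.d. Provers

We finally allow the prover to entangle the registers. The next lemma applies to every model $Q$ of high min-entropy. It assumes completeness only for the conditionings $Q(\cdot\mid S)$.

**Lemma 6 (Steering).** *Let $0<\eta<1$. Let $p,q$ be distributions on a finite set $\Lambda$ with $\sum_j\sqrt{p_jq_j}=\cos\theta$ and $0<\sin^2\theta<\eta$. For every $\epsilon>0$ there is a $c>0$ with the following property.*

*Suppose that a protocol uses $k\ge1$ samples with $k\max_xQ(x)\le c$, and that it has completeness error at most $c$ on every $Q(\cdot\mid S)$ with $Q(S)\ge1-\eta$. Then there is a random pair $(\ell,\mathbf P^*)$ such that the averaged law of the label of the output is within $\epsilon$ of $p$, and $\mathbb E\,\triangle(\ell(Q),q)\le\epsilon$.*

*Proof.* In this proof, $o(1)$ refers to $c\to0$. Put $\lambda=k/\sqrt c$ and $\beta_x^2=\lambda Q(x)\le\sqrt c$. For each $x$, prepare a flag qubit and a mode in the state
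$$|\Omega_x\rangle=\cos\theta\,|1\rangle|\mathrm{coh}(\beta_x)\rangle+\sin\theta\,|0\rangle|\mathrm{coh}(0)\rangle.$$
Run the honest prover and the verifier on the modes. Keep only the flag of the output, or a third orthogonal state if the output is $\bot$, and call the resulting state $\varrho$. The protocol never acts on the flags. So if one fixed measurement is applied to every flag, before or after the protocol, the outcome at the output's flag is distributed according to $\varrho$.

First measure the flags in the computational basis, and let $S$ be the set of points with outcome $1$. The variable $Q(S)$ has mean $\cos^2\theta>1-\eta$ and variance at most $\sum_xQ(x)^2\le c$. Hence $Q(S)\ge1-\eta$ with probability $1-o(1)$.

Given such an $S$, Fact 2 supplies $\mathrm{Poisson}(\lambda Q(S))$ quantum samples of $Q(\cdot\mid S)$. This number is at least $k$ with probability $1-o(1)$. By completeness, the output lies in $S$ with probability $1-o(1)$. Thus $\langle1|\varrho|1\rangle=1-o(1)$, and so
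$$\big\|\varrho-|1\rangle\langle1|\big\|_1=o(1).\tag{8}$$

Now measure the flags differently. Put
$$b_j=\frac{\sqrt{q_j}-\cos\theta\sqrt{p_j}}{\sin\theta},\qquad|e_j\rangle=\sqrt{p_j}\,|1\rangle+b_j|0\rangle.$$
We have $\sum_jb_j^2=1$ and $\sum_jb_j\sqrt{p_j}=0$, so the operators $|e_j\rangle\langle e_j|$ form a measurement. Apply it to all flags before the protocol, and let $\ell(x)$ be the outcome at $x$. Let $\mathbf P^*$ prepare the state of the modes conditioned on $\ell$ and run the honest strategy on it. Since $|\langle e_j|1\rangle|^2=p_j$, (8) shows that the label of the output has law $p+o(1)$.

On the other hand, $|\Omega_x\rangle$ is within $o(1)$ of $|\chi\rangle|\mathrm{coh}(0)\rangle$, where $|\chi\rangle=\cos\theta|1\rangle+\sin\theta|0\rangle$. Also $\langle e_j|\chi\rangle=\sqrt{q_j}$. The labels are therefore independent, each with law $q+o(1)$. So $Q(\ell^{-1}(j))$ has mean $q_j+o(1)$ and variance at most $c$. ∎

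**Theorem 6 (Arbitrary Provers).** *Let $0<\eta<s$.*

*(a) For every $Q$, every bounded $d_f$ and every $\delta>0$, $O(N)$ samples suffice to $(\eta,s,\delta)$-certify $d_f$ against arbitrary provers.*

*(b) If $s<\sqrt\eta$, there is a $c>0$ such that, for every $Q$, a protocol with $k\ge1$ samples that $(\eta,s,c)$-certifies total variation against arbitrary provers has $k\ge c/\max_xQ(x)$. For $Q=U$ this is $\Omega(N)$.*

*(c) The same lower bound holds for the Kullback–Leibler and $\chi^2$ divergences, for every finite $s$.*

*Proof.* (a) The prover measures its samples and sends the empirical distribution $\hat D$. The verifier checks that $d_f(\hat D,Q)\le s$ and outputs a sample of $\hat D$. Completeness follows from $\mathbb E\,\triangle(\hat D,D)\le\frac12\sqrt{N/k}$ and Fact 1. Soundness follows from convexity.

(b) We have $\triangle(Q(\cdot\mid S),Q)=1-Q(S)$, so the protocol is complete on the conditionings in Lemma 6. Choose $s<s'<\sqrt\eta$, and take
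$$p=\Big(\frac{1+s'}2,\frac{1-s'}2\Big),\qquad q=\Big(\frac{1-s'}2,\frac{1+s'}2\Big).$$
Then $\sin\theta=\triangle(p,q)=s'$. If $k\max_xQ(x)\le c$, Lemmas 5 and 6 give $s\ge s'-10\epsilon$. This is false for small $\epsilon$.

(c) Both divergences of $Q(\cdot\mid S)$ from $Q$ are at most $1/Q(S)-1$. So Lemma 6 applies with $\eta'=\eta/(1+\eta)$ in place of $\eta$. Take $p=(1-\eta'/2,\eta'/2)$ and $q=(1,0)$. Both divergences tend to infinity as $(p',q')\to(p,q)$, which contradicts Lemma 5 for small $\epsilon$. ∎

The attack can also be read as a bound on adversarial risk.

**Corollary 2 (Risk).** *Let $\eta,r>0$ with $r+\eta<1$, and let $\epsilon>0$. There is a $c>0$ such that every protocol as in Lemma 6 admits a set $E$ with $Q(E)\le r$ and a prover, accepted with probability at least $1-\epsilon$, for which*
$$D^A(E)\ge\Big(\sqrt{r(1-\eta)}+\sqrt{\eta(1-r)}\Big)^2-\epsilon.$$

*Proof.* Take $r'$ slightly below $r$ and $\theta$ slightly below $\arcsin\sqrt\eta$. Apply Lemma 6 on two labels with $q_1=r'$ and $p_1=\sin^2(\arcsin\sqrt{r'}+\theta)$, and put $E=\ell^{-1}(1)$.

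By Markov's inequality, the pairs with $Q(E)>r$ or with rejection probability above $\epsilon$ have total probability tending to $0$ with $c$. The output lies in $E$ with average probability tending to $p_1$. So one of the remaining pairs has the stated property. ∎

Up to $\epsilon$, this is the largest mass that a set of $Q$-measure $r$ can receive in the Hellinger ball $\{D:(1-d_H^2(D,Q))^2\ge1-\eta\}$. The conditionings with $Q(S)=1-\eta$ lie on the boundary of that ball. A protocol with few samples that merely tolerates deletions is therefore exposed, for some error set, to the worst risk in the whole ball.

## 6 Future Work

We showed that, up to constant factors, the squared Hellinger distance is the only bounded divergence that quantum samples certify cheaply, and that all the others have the same cost against i.i.d. provers.

Several questions remain. First, for total variation against arbitrary provers, our bounds leave the range $\sqrt\eta\le s<\sqrt{\eta(2-\eta)}$ between $N/n^3$ and $N$. Second, our estimator measures all copies jointly, and we do not know whether single-copy measurements achieve the same rate. Finally, the error set in Corollary 2 is unstructured and unknown to the verifier. If the possible error sets belong to a known class of small VC dimension, an additive risk guarantee may be much cheaper.
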